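# Ellipsoidal Hager-Zhang type scheme for constrained Lipschitz monotone equations with optimal dimension-free rates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Halilu et al. proved that their Hager-Zhang type projection scheme satisfies $\liminf\|F(a_k)\|=0$ when $F$ is monotone, Lipschitz continuous and has a zero $\bar a$ in a closed convex set. The usual residual bound for projection schemes is of order $\|\bar a-a_0\|_2/\sqrt N$. We add a restart safeguard and replace the projection step by the choice of an ellipsoid. Under the same assumptions, the best residual after $N$ iterations is then $O(\|\bar a-a_0\|_p/N^{1/p})$ for all $p\in[1,2]$ simultaneously, with no dependence on the dimension and no logarithmic factor. In high dimension, these rates are optimal even among randomized methods. They follow from a finer bound which, among deterministic methods in high dimension, is optimal up to constants for every prescribed list of magnitudes of the entries of $\bar a-a_0$. If Lipschitz continuity is weakened to continuity, the residuals still tend to zero, and all cluster points are solutions nearest to $a_0$ in the $\ell_1$ norm. The gain is in evaluations of $F$: each iteration solves a convex program with a matrix variable.

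**Keywords:** nonlinear monotone equations; convex constraint; conjugate gradient method; inscribed ellipsoids; evaluation complexity; sparse solutions

**Mathematics Subject Classification:** 65H10, 90C25, 90C60

## 1. Introduction

Many models of equilibrium and of signal recovery lead to a system

$$F(\bar a)=0,\qquad \bar a\in\mathcal B, \tag{1.1}$$

where $\mathcal B\subseteq\mathbb R^n$ is nonempty, closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone, that is,

$$(F(a)-F(b))^T(a-b)\ge0,\qquad\forall a,b\in\mathbb R^n. \tag{1.2}$$

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $\ell_p$ norm. Residuals and Lipschitz constants are always Euclidean.

Most derivative-free methods for (1.1) descend from the hyperplane projection method of Solodov and Svaiter [1]. Xiao and Zhu [2] and Liu and Li [3] combined it with the conjugate gradient direction of Hager and Zhang (HZ) [4], and applied the resulting schemes to compressed sensing. In [5], Halilu et al. proposed a scaled HZ scheme called NHZIS. Their main result [5, Theorem 4.3] states that $\liminf\|F(a_k)\|=0$ if (1.1) is solvable and $F$ is Lipschitz continuous. For other directions, Ibrahim et al. [6] and Hamiss et al. [7] obtained global convergence without Lipschitz continuity.

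In the Lipschitz case, the Fejér inequality behind these results bounds the best of $N$ residuals by $O(\|\bar a-a_0\|/\sqrt N)$, as for extragradient methods [8]. Anchoring [9, 10] accelerates unconstrained equations and variational inequalities. However, the residual of a variational inequality does not control that of (1.1). For example, if $F(x,y)=(-y,x)$ and $\mathcal B=\mathbb R^2_+$, every point $(x,0)\in\mathcal B$ solves the variational inequality, but only the origin solves (1.1). Cutting plane methods, such as the method of inscribed ellipsoids of Tarasov, Khachiyan and Erlikh [11], give bounds of order $n\ln(1/\varepsilon)$, which grow with the dimension.

In compressed sensing the solution is sparse, and none of these bounds benefits from sparsity. For convex minimization, Guzmán [12] asked whether an $\ell_p$ bound on the solution improves the rate when regularity is measured in another norm. A recent preprint of Martínez-Rubio et al. [13] obtains the rate $1/N$, up to logarithmic factors, for Euclidean Lipschitz convex functions on the $\ell_1$ ball. (That result is quoted from memory, and no proof below uses it.)

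In this paper we keep the direction and line search of [5], add a restart safeguard, and replace the projection step. Under the assumptions of [5], with line search parameters scaled to the Lipschitz constant $L$, the new scheme finds $a\in\mathcal B$ with $\|F(a)\|\le\varepsilon$ in

$$O\left(1+\sum_{i=1}^n\min\left\{\frac{L^2z_i^2}{\varepsilon^2},\frac{L|z_i|}{\varepsilon}\right\}\right),\qquad z=\bar a-a_0, \tag{1.3}$$

evaluations of $F$. It needs no information about $z$. The bound is never of larger order than the classical one, and it is $O(1+\sqrt s\,L\|z\|/\varepsilon)$ when $z$ has $s$ nonzero entries. In sufficiently high dimension, no deterministic method improves (1.3) by more than constants, even if it is told the entries of $z$ up to their order. We also show that NHZIS itself cannot attain (1.3), so a change of algorithm is necessary.

Section 2 introduces a measure function for ellipsoids, and Section 3 presents the scheme. Its convergence and rates are established in Section 4. Section 5 gives the lower bounds, Section 6 two applications, and Section 7 concluding remarks.

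## 2. Preliminaries

We first recall Huber's function [14], given by $h(t)=t^2$ for $|t|\le1$ and $h(t)=2|t|-1$ otherwise. For a vector $z$, put $H(z)=\sum_ih(z_i)$. Since $h(t)$ lies between $\min\{t^2,|t|\}$ and twice this number, the sum in (1.3) is within a factor two of $H(Lz/\varepsilon)$.

On $(0,\infty)$, the function $h(t)/t$ is nondecreasing and $h(t)/t^2$ is nonincreasing. Also, $h(t)\le2|t|^p$ for $1\le p\le2$. Hence

$$\lambda H(z)\le H(\lambda z)\le\lambda^2H(z)\quad(\lambda\ge1),\qquad H(z)\le2\|z\|_p^p\quad(1\le p\le2). \tag{2.1}$$

Moreover, $H(z)\le\|z\|^2$, and $H(z)\ge1$ whenever $\|z\|\ge1$.

For $u\in\mathbb R$ and $w>0$, define

$$\psi(u,w)=\min_{v\ge w}\left(v+\frac{u^2}{v}\right)=\begin{cases}w+u^2/w,&|u|\le w,\\ 2|u|,&|u|>w.\end{cases} \tag{2.2}$$

The function $\psi$ is jointly convex, being a partial minimum of a convex function. It is nondecreasing in $w$ and satisfies $\psi(u,w)\ge\max\{w,2|u|\}$. It also has the following property.

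**Lemma 2.1.** *For $u,u'\in\mathbb R$ and $w,w'>0$,*

$$\psi\left(\frac{u+u'}2,\sqrt{ww'+\frac{(u-u')^2}{6}}\right)\le\frac{\psi(u,w)+\psi(u',w')}2. \tag{2.3}$$

*Proof.* Replacing $w$ by $\max\{w,|u|\}$ leaves the right side unchanged and does not decrease the left side. The same holds for $w'$. So we may assume that $u=wx$ and $u'=w'x'$ with $|x|,|x'|\le1$. Put

$$m=\frac{w+w'}2,\qquad\bar u=\frac{u+u'}2,\qquad D=ww'(x-x')^2,\qquad v=m+\frac D{4m}.$$

By expansion, the right side of (2.3) equals $v+\bar u^2/m$. Next,

$$|u-u'|\le|w-w'|+\min\{w,w'\}|x-x'|\le|w-w'|+\sqrt D.$$

The Cauchy-Schwarz inequality gives $(u-u')^2\le6\left((w-w')^2/4+D/2\right)$. Therefore

$$ww'+\frac{(u-u')^2}6\le m^2+\frac D2\le v^2.$$

By (2.2), the left side of (2.3) is at most $v+\bar u^2/v\le v+\bar u^2/m$. □

A vector $c$ and a symmetric positive definite matrix $E$ describe the ellipsoid $\{c+Ex:\|x\|\le1\}$. It lies in the half-space $\{a:g^Ta\le b\}$ exactly when $g^Tc+\|Eg\|\le b$. Fix $a_0\in\mathcal B$, and let $e_1,\dots,e_n$ be the coordinate vectors. For $r>0$, define

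$$\Phi_r(c,E)=\frac1r\sum_{i=1}^n\psi\big((c-a_0)_i,\|Ee_i\|\big)-\ln\det\frac Er-n. \tag{2.4}$$

For $c=a_0$ and diagonal $E$, this is, up to the constant $n$, the measure function of Byrd and Nocedal [15] at $E/r$. That function was used in [5] to select the HZ parameter.

Hadamard's inequality $\det E\le\prod_i\|Ee_i\|$, together with $\psi(u,w)\ge w$ and $t-\ln t\ge1$, gives the first of the following relations. The second follows from (2.2):

$$\Phi_r(c,E)\ge0,\qquad\Phi_r(c,rI)=H\left(\frac{c-a_0}r\right). \tag{2.5}$$

The next lemma is a version, for $\Phi_r$, of the volume inequality behind the method of inscribed ellipsoids [11, 16]. The idea of building a larger ellipsoid from two separated ones comes from that work. Lemma 2.1 ensures that the construction is compatible with the first term of (2.4).

**Lemma 2.2.** *Let*

$$\mathcal K=\{(c,E):c\in\mathcal B,\ E\succ0,\ g_j^Tc+\|Eg_j\|\le b_j\ \text{for } j=0,\dots,k\},$$

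*and let $V=\inf_{\mathcal K}\Phi_r$. If $(c,E),(c',E')\in\mathcal K$ and $\|E'^{-1}(c-c')\|\ge1$, then*

$$\Phi_r(c,E)+\Phi_r(c',E')\ge2V+\frac1{13}. \tag{2.6}$$

*Proof.* By simultaneous diagonalization, $E^2=QQ^T$ and $E'^2=QT^2Q^T$, where $Q$ is invertible and $T=\operatorname{diag}(\tau_1,\dots,\tau_n)\succ0$. Put $\tau=\min_i\tau_i$, $\Delta=c-c'$ and $\bar c=(c+c')/2$. Define $E_1,E_2\succ0$ by

$$E_1^2=Q\left(\frac{I+T}2\right)^2Q^T,\qquad E_2^2=QTQ^T+\frac16\Delta\Delta^T.$$

For every vector $g$ we have $\|Eg\|=\|Q^Tg\|$ and $\|E'g\|=\|TQ^Tg\|$. Consequently,

$$\|E_1g\|\le\frac{\|Eg\|+\|E'g\|}2,\qquad\|E_2g\|^2\le\|Eg\|\|E'g\|+\frac{(g^T\Delta)^2}6. \tag{2.7}$$

The first inequality shows that $(\bar c,E_1)\in\mathcal K$. To treat $E_2$, put $s=b_j-g_j^Tc\ge\|Eg_j\|$ and $s'=b_j-g_j^Tc'\ge\|E'g_j\|$. Then

$$\|E_2g_j\|^2\le ss'+\frac{(s-s')^2}6\le\left(\frac{s+s'}2\right)^2,$$

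so $(\bar c,E_2)\in\mathcal K$ as well.

Now take $g=e_i$ in (2.7). Use the monotonicity of $\psi$ in $w$, together with convexity for $E_1$ and Lemma 2.1 for $E_2$. In both cases the first term of (2.4) at $(\bar c,E_l)$ is at most the mean of its values at $(c,E)$ and $(c',E')$. Since $\Phi_r(\bar c,E_l)\ge V$, we obtain

$$\Phi_r(c,E)+\Phi_r(c',E')\ge2V+\ln R_l,\qquad R_l=\frac{(\det E_l)^2}{\det E\det E'},\qquad l=1,2.$$

Let $\delta=Q^{-1}\Delta$. The hypothesis says that $\sum_i\delta_i^2/\tau_i^2\ge1$. Hence

$$R_1=\prod_i\frac{(1+\tau_i)^2}{4\tau_i}\ge\frac{(1+\tau)^2}{4\tau},\qquad R_2=1+\frac16\sum_i\frac{\delta_i^2}{\tau_i}\ge1+\frac\tau6.$$

If $\tau\le1/2$, then $R_1\ge9/8$. Otherwise $R_2\ge13/12$. As $\ln(13/12)\ge1/13$, (2.6) follows. □

## 3. The ellipsoidal HZ-type scheme

Write $F_k=F(a_k)$, and let $\vartheta_k=a_k+\sigma_kd_k$ be the point produced by the line search. Following [5], set

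$$s_k=\vartheta_k-a_k,\qquad\bar y_k=F(\vartheta_k)-F_k+\varsigma s_k,\qquad\varsigma>0.$$

By (1.2), $s_k^T\bar y_k\ge\varsigma\|s_k\|^2$. For $k\ge1$ and $\gamma>1/4$, put

$$\Lambda_k=\frac{\|s_{k-1}\|\|\bar y_{k-1}\|}{s_{k-1}^T\bar y_{k-1}},\qquad\theta_k=\frac2{1+\gamma\Lambda_k^2}.$$

The direction of NHZIS is

$$d_k=-\theta_kF_k+\theta_k\left(\frac{F_k^T\bar y_{k-1}}{s_{k-1}^T\bar y_{k-1}}-\gamma\frac{\|\bar y_{k-1}\|^2F_k^Ts_{k-1}}{(s_{k-1}^T\bar y_{k-1})^2}\right)s_{k-1}. \tag{3.1}$$

We fix $\bar\Lambda\ge1$ and use (3.1) if $k\ge1$ and $\Lambda_k\le\bar\Lambda$. Otherwise we take $d_k=-F_k$. If $F$ is $L$-Lipschitz and $\bar\Lambda\ge1+L/\varsigma$, this safeguard is never active for $k\ge1$. The descent estimate below is the usual one for HZ directions [4, 5].

**Lemma 3.1.** *With $\kappa=\min\left\{1,\frac{2}{1+\gamma\bar\Lambda^2}\left(1-\frac1{4\gamma}\right)\right\}$, we have*

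$$-F_k^Td_k\ge\kappa\|F_k\|^2,\qquad\kappa\|F_k\|\le\|d_k\|\le4\|F_k\|. \tag{3.2}$$

*Proof.* Only (3.1) with $F_k\neq0$ needs attention. With $x=\Lambda_k|F_k^Ts_{k-1}|/(\|F_k\|\|s_{k-1}\|)$,

$$-F_k^Td_k\ge\theta_k(1-x+\gamma x^2)\|F_k\|^2\ge\theta_k\left(1-\frac1{4\gamma}\right)\|F_k\|^2\ge\kappa\|F_k\|^2.$$

This also gives the lower bound on $\|d_k\|$. Finally,

$$\|d_k\|\le\theta_k(1+\Lambda_k+\gamma\Lambda_k^2)\|F_k\|\le(2+\gamma^{-1/2})\|F_k\|\le4\|F_k\|.\qquad□$$

Each line search produces a hyperplane that separates $a_k$ from the solutions. Its unit normal and its distance from $a_k$ are

$$g_k=\frac{F(\vartheta_k)}{\|F(\vartheta_k)\|},\qquad t_k=g_k^T(a_k-\vartheta_k). \tag{3.3}$$

Let $r_k$ be the largest of the numbers $t_0,t_0/2,t_0/4,\dots$ that does not exceed $\min_{j\le k}t_j$. Define

$$\mathcal K_k=\{(c,E):c\in\mathcal B,\ E\succ0,\ g_j^T(c-\vartheta_j)+\|Eg_j\|\le r_k\ \text{for }j=0,\dots,k\}, \tag{3.4}$$

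and let $V_k=\inf_{\mathcal K_k}\Phi_{r_k}$. Only the center of the ellipsoid is required to lie in $\mathcal B$.

**Algorithm 1.** Ellipsoidal Hager-Zhang Scheme (EHZS)

**Step 0:** Choose $a_0\in\mathcal B$, $\gamma>1/4$, $\bar\Lambda\ge1$, $\rho\in(0,1)$ and $\beta,\mu,\varsigma>0$. Set $k=0$.

**Step 1:** If $F_k=0$, stop. Otherwise compute $d_k$ as above.

**Step 2:** Let $\sigma_k$ be the largest number in $\{\beta,\beta\rho,\beta\rho^2,\dots\}$ for which $\vartheta_k=a_k+\sigma_kd_k$ satisfies

$$-F(\vartheta_k)^Td_k\ge\mu\sigma_k\|d_k\|^2. \tag{3.5}$$

**Step 3:** Compute $g_k$, $t_k$ and $r_k$. Choose $(a_{k+1},E_{k+1})\in\mathcal K_k$ with

$$\Phi_{r_k}(a_{k+1},E_{k+1})\le V_k+\frac1{40}. \tag{3.6}$$

**Step 4:** Increase $k$ by one and return to Step 1.

Step 3 is a convex program, solved to a fixed absolute accuracy, and it does not evaluate $F$. It uses an $n\times n$ matrix and all previous hyperplanes. Thus, unlike NHZIS, EHZS is not a low-memory method.

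## 4. Analysis of global convergence and complexity

The mapping $F$ is continuous and monotone throughout. We refer to the two assumptions of [5]:

**(i)** Problem (1.1) has a solution.

**(ii)** There is $L>0$ such that $\|F(a)-F(b)\|\le L\|a-b\|$ for all $a,b\in\mathbb R^n$.

In this section $\bar a$ is an arbitrary solution of (1.1), and $z=\bar a-a_0$.

**Lemma 4.1.** *Under Assumption (i), Algorithm 1 is well defined. Whenever $F_k\ne0$, we have $t_k>0$ and*

$$0\le V_k\le H(z/r_k). \tag{4.1}$$

*If Assumption (ii) also holds, then $\sigma_k\ge\sigma_*$ and $\|F_k\|\le L_*t_k$, where*

$$\sigma_*=\min\left\{\beta,\frac{\rho\kappa}{16(L+\mu)}\right\},\qquad L_*=\frac{1+\kappa\sigma_*L}{\mu\kappa^2\sigma_*^2}. \tag{4.2}$$

*Proof.* By (3.2) and continuity, (3.5) holds for all sufficiently small steps. It implies that $F(\vartheta_k)\neq0$ and

$$t_k\ge\frac{\mu\|s_k\|^2}{\|F(\vartheta_k)\|}>0. \tag{4.3}$$

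Monotonicity gives

$$g_j^T(\bar a-\vartheta_j)\le0,\qquad j\le k. \tag{4.4}$$

Therefore $(\bar a,r_kI)\in\mathcal K_k$, and (2.5) yields (4.1). In particular, a pair satisfying (3.6) exists.

If $\sigma_k<\beta$, the step $\sigma_k/\rho$ was rejected. Hence

$$\kappa\|F_k\|^2\le-F_k^Td_k\le\left(\|F(a_k+s_k/\rho)-F_k\|+\mu\|s_k\|/\rho\right)\|d_k\|. \tag{4.5}$$

Under (ii), the right side is at most $16(L+\mu)\sigma_k\|F_k\|^2/\rho$. Thus $\sigma_k\ge\sigma_*$ in all cases, and $\|s_k\|\ge\kappa\sigma_*\|F_k\|$. It follows that

$$\|F(\vartheta_k)\|\le\|F_k\|+L\|s_k\|\le\left(\frac1{\kappa\sigma_*}+L\right)\|s_k\|.$$

Substitution in (4.3) gives $t_k\ge\|F_k\|/L_*$. □

**Lemma 4.2.** *Let Assumption (i) hold, let $N\ge1$, and suppose that $F_0,\dots,F_{N-1}$ are nonzero. Then*

$$N\le42\,H(z/r_{N-1}). \tag{4.6}$$

*Proof.* Suppose that $r_k=r_{k-1}=r$, and let $(c',E')\in\mathcal K_k$. Both $(c',E')$ and $(a_k,E_k)$ belong to $\mathcal K_{k-1}$. Since $r\le t_k$, the last constraint in (3.4) gives

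$$\|E'g_k\|\le g_k^T(a_k-c')\le\|E'g_k\|\,\|E'^{-1}(a_k-c')\|.$$

So Lemma 2.2 applies to $\mathcal K_{k-1}$. Together with (3.6), it gives $\Phi_r(c',E')\ge V_{k-1}+\frac1{13}-\frac1{40}$. Taking the infimum, we obtain

$$V_k\ge V_{k-1}+\frac1{20}\qquad\text{whenever }r_k=r_{k-1}. \tag{4.7}$$

The sequence $\{r_k\}$ is nonincreasing. By (4.1) and (4.7), it takes any given value $r$ at most $1+20H(z/r)$ times. By (4.4), we have $r\le t_0\le g_0^T(a_0-\bar a)\le\|z\|$. Hence $H(z/r)\ge1$, and the value $r$ is taken at most $21H(z/r)$ times.

All values taken for $k<N$ have the form $2^jr_{N-1}$ with $j\ge0$. Thus (2.1) gives

$$N\le21\sum_{j\ge0}2^{-j}H(z/r_{N-1})=42\,H(z/r_{N-1}).\qquad□$$

**Theorem 4.3.** *Let Assumption (i) hold. Then either Algorithm 1 stops at a solution, or $\{a_k\}$ is bounded and*

$$\lim_{k\to\infty}\|F(a_k)\|=0.$$

*In the second case, every cluster point is a solution of (1.1) that minimizes $\|a-a_0\|_1$ among all solutions. If there is only one such minimizer, the whole sequence converges to it.*

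*Proof.* Suppose that the algorithm does not stop. By (4.6), $r_k\to0$. Put

$$A_k=\sum_i\psi\big((a_{k+1}-a_0)_i,\|E_{k+1}e_i\|\big).$$

Then $A_k\ge2\|a_{k+1}-a_0\|_1$ and $A_k\ge\sum_i\|E_{k+1}e_i\|$. By Hadamard's inequality, the arithmetic-geometric mean inequality and $\ln t\le2\sqrt t$,

$$\ln\det\frac{E_{k+1}}{r_k}\le n\ln\frac{A_k}{nr_k}\le2\sqrt{\frac{nA_k}{r_k}}.$$

Now (3.6), (4.1) and (2.1) imply

$$A_k-2\sqrt{nr_kA_k}-nr_k\le2\|z\|_1+\frac{r_k}{40}.$$

Since $r_k\to0$, the sequence $\{A_k\}$ is bounded and $\limsup A_k\le2\|z\|_1$. Hence $\{a_k\}$ is bounded, and

$$\limsup_{k\to\infty}\|a_k-a_0\|_1\le\|\bar a-a_0\|_1\qquad\text{for every solution }\bar a. \tag{4.8}$$

Consider a subsequence of $\{a_k\}$ that converges to some $a^*\in\mathcal B$. For $l>k$, the constraints (3.4) give $g_k^T(a_l-\vartheta_k)\le r_{l-1}$, so that $t_k\le\|a_k-a_l\|+r_{l-1}$. Letting $l\to\infty$ along the subsequence gives $t_k\le\|a_k-a^*\|$.

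By (3.2) and continuity, $\{d_k\}$, $\{\vartheta_k\}$ and $\{F(\vartheta_k)\}$ are bounded. Therefore (4.3) shows that $s_k\to0$ along the subsequence. If $F(a^*)\ne0$, then $\|d_k\|$ is bounded away from zero along it, so $\sigma_k<\beta$ eventually. The right side of (4.5) then tends to zero while the left side does not, which is a contradiction.

Thus every cluster point is a solution. Boundedness gives $F(a_k)\to0$, and (4.8) gives the remaining statements. □

**Theorem 4.4.** *Let Assumptions (i) and (ii) hold, and let $\varepsilon>0$. If $\|F(a_k)\|\ge\varepsilon$ for $k=0,\dots,N-1$, then*

$$N\le168\,H\left(\frac{L_*(\bar a-a_0)}\varepsilon\right). \tag{4.9}$$

*In particular, whenever $a_0,\dots,a_{N-1}$ are generated,*

$$\min_{0\le k<N}\|F(a_k)\|\le L_*\|\bar a-a_0\|_p\left(\frac{336}N\right)^{1/p}\qquad\text{for every }p\in[1,2]. \tag{4.10}$$

*Each iteration uses at most $2+\log_{1/\rho}(\beta/\sigma_*)$ evaluations of $F$. If $\beta=1/L$ and $\mu=L$, then this number and the ratio $L_*/L$ depend only on $\gamma$, $\bar\Lambda$ and $\rho$.*

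*Proof.* By Lemma 4.1 and the definition of $r_k$,

$$r_{N-1}>\frac12\min_{k<N}t_k\ge\frac\varepsilon{2L_*}.$$

So (4.9) follows from (4.6) and (2.1). If the left side of (4.10) is positive, take it as $\varepsilon$ in (4.9) and use $H(z)\le2\|z\|_p^p$. The evaluation count follows from $\sigma_k\ge\sigma_*$. Finally, for $\beta=1/L$ and $\mu=L$ we have $\sigma_*=\rho\kappa/(32L)$, and the last claim follows from (4.2). □

Theorem 4.4 proves (1.3). Knowledge of $L$ affects only the constant, since (4.9) and (4.10) hold for all admissible parameters.

## 5. Worst-case examples and discussion

This section shows that Theorem 4.4 is sharp for $\mathcal B=\mathbb R^n_+$ and $a_0=0$. A *method* knows $\mathcal B$ and may evaluate $F$ at any points of $\mathbb R^n$, each chosen from the previous answers with unlimited computation. We count its output as one of its queries.

Write $a=(x,y)\in\mathbb R^{n-1}\times\mathbb R$, and fix $r>0$. Let $v_1,\dots,v_J$ be differentiable convex functions of $x$. Assume that each $\nabla v_j$ is $(2/r)$-Lipschitz, and that the Jacobian of $v=(v_1,\dots,v_J)$ has operator norm at most $3$ everywhere. With $t_+=\max\{t,0\}$ and $S_0=0$, define the following functions of $x$:

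$$\lambda=\Big(\max_{j\le J}v_j-r\Big)_+,\qquad S_j=\Big(\max_{i\le j}v_i-\lambda\Big)_+,\qquad q_j=S_j-S_{j-1}\ge0.$$

Put $\eta=S_J=\min\{r,(\max_jv_j)_+\}$, and let

$$F_v(x,y)=\frac L{21}\left(\sum_{j=1}^Jq_j(x)\nabla v_j(x),\ y+\eta(x)\right). \tag{5.1}$$

**Lemma 5.1.** *The mapping $F_v$ is monotone and $L$-Lipschitz. Moreover:*

*(a) If $v_j(x)\le0$ for all $j$, then $F_v(x,0)=0$.*

*(b) If $\max_jv_j(x)\ge r$ and $y\ge0$, then $\|F_v(x,y)\|\ge Lr/21$.*

*(c) If $\max_{j\le t}v_j(x)=\max_{j\le J}v_j(x)$, then deleting $v_{t+1},\dots,v_J$ does not change the value $F_v(x,y)$.*

*Proof.* In (a) all $q_j$ vanish, and in (b) we have $\eta=r$. In (c), the deletion changes neither $\lambda$ nor $S_1,\dots,S_t$, and $q_j=0$ for $j>t$.

For the first claim, put $w_j=S_j+\lambda-v_j\ge0$. If $q_j>0$, then $S_j=v_j-\lambda$, so $q_jw_j=0$ for all $j$. Let $\Delta$ denote the difference of values at two points. The complementarity just noted gives $\Delta q^T\Delta w\le0$. Also $\Delta\lambda\,\Delta\eta\ge0$, because $\lambda$ and $\eta$ are nondecreasing functions of $\max_jv_j$. Since $S_j=q_1+\dots+q_j$, it follows that

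$$\Delta q^T\Delta v\ge\sum_j\Delta q_j\Delta S_j=\frac12\left(\|\Delta q\|^2+(\Delta\eta)^2\right). \tag{5.2}$$

Let $G=\sum_jq_j\nabla v_j$. Convexity and $q\ge0$ give $\Delta G^T\Delta x\ge\Delta q^T\Delta v$. Therefore

$$\frac{21}L\Delta F_v^T\Delta a\ge\frac12(\Delta\eta)^2+\Delta\eta\,\Delta y+(\Delta y)^2\ge0.$$

Next, (5.2) and $\|\Delta v\|\le3\|\Delta x\|$ give $\|(\Delta q,\Delta\eta)\|\le6\|\Delta x\|$. As $\sum_jq_j\le r$,

$$\|(\Delta G,\Delta\eta)\|\le3\|(\Delta q,\Delta\eta)\|+2\|\Delta x\|\le20\|\Delta x\|.$$

Hence $\|\Delta F_v\|\le L\|\Delta a\|$. □

The first example uses the resisting oracle technique of Nemirovski and Yudin [17].

**Theorem 5.2.** *Let $z\in\mathbb R^d_+$, let $L,\varepsilon>0$, and put $r=21\varepsilon/L$. Suppose that $H(z/r)>4$ and $n\ge1+d(1+\|z\|/r)$. There is an integer*

$$J\ge\frac{H(z/r)-4}8$$

*with the following property. For every deterministic method, there is a monotone $L$-Lipschitz mapping $F$ on $\mathbb R^n$ that vanishes at a coordinate permutation of $(z,0,\dots,0)$ and satisfies $\|F(a)\|\ge\varepsilon$ at each of the first $J$ queries $a$ that lies in $\mathbb R^n_+$.*

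*Proof.* We first divide the entries of $z$ into blocks. Each entry of size at least $2r$ is a block by itself. The other entries are grouped greedily into blocks of squared norm in $[4r^2,8r^2)$, leaving a remainder of squared norm less than $4r^2$. Let $\zeta_b$ be the norm of block $b$, and put

$$m_b=\lfloor\zeta_b/r\rfloor\ge2,\qquad J=\sum_b(m_b-1).$$

A block of the first kind contributes at most $2\zeta_b/r\le6(m_b-1)$ to $H(z/r)$. A block of the second kind contributes at most $8$, and the remainder at most $4$. Thus $H(z/r)\le8J+4$.

Place $m_b$ copies of each block, and one copy of the remainder, on disjoint sets of coordinates of $\mathbb R^{n-1}$. The bound on $n$ allows this. Let $u_{b,1},\dots,u_{b,m_b}$ be the copies of block $b$, normalized to unit length. Define the affine functions

$$\ell_{b,i}(x)=u_{b,i}^Tx-\frac1{m_b}\sum_{j=1}^{m_b}u_{b,j}^Tx+\frac{\zeta_b}{m_b}.$$

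The vectors $u_{b,i}$ are orthonormal, and subtracting block means is an orthogonal projection. So every subfamily of the $\ell_{b,i}$ has a Jacobian of norm at most one. Since $\sum_i\ell_{b,i}=\zeta_b$, we also have

$$\max_i\ell_{b,i}(x)\ge r\qquad\text{for all }b\text{ and }x. \tag{5.3}$$

We choose $v_1,\dots,v_J$ from these functions as the queries arrive. Call a block *open* if at least two of its functions have not yet been chosen. At query $(x_t,y_t)$ with $t\le J$, an open block exists. Among the unchosen functions of all open blocks, let $v_t$ be one with the largest value at $x_t$. Answer the query by (5.1), formed from $v_1,\dots,v_t$. If the method stops early, append arbitrary queries.

Every function chosen later was a candidate at time $t$, so $v_j(x_t)\le v_t(x_t)$ for $j>t$. By Lemma 5.1(c), all answers agree with the final mapping $F=F_v$.

At time $t$, each function of an open block is either already chosen or a candidate. Hence (5.3) gives $\max_{j\le t}v_j(x_t)\ge r$. By Lemma 5.1(b), $\|F(x_t,y_t)\|\ge\varepsilon$ whenever $y_t\ge0$.

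At the end, each block has exactly one unchosen index $i_b$. Let $\bar x$ be the sum of $\sum_b\zeta_bu_{b,i_b}$ and the copy of the remainder. Then $\ell_{b,i}(\bar x)=0$ for $i\ne i_b$. Lemma 5.1(a) gives $F(\bar x,0)=0$, and $(\bar x,0)$ is a permutation of $(z,0,\dots,0)$. □

By (2.1), $H(z/r)\ge H(Lz/\varepsilon)/441$. Thus Theorem 5.2 matches (1.3), up to additive and multiplicative constants, for every $z$.

For randomized methods we hide the relevant coordinates at random, in the spirit of Woodworth and Srebro [18].

**Theorem 5.3.** *Let $p\in[1,2]$, $L,R>0$, $N\ge1$ and $n>1152N^6$. For every randomized method, there is a monotone $L$-Lipschitz mapping $F$ with a zero $\bar a\in\mathbb R^n_+$, $\|\bar a\|_p=R$, such that the following holds with probability at least $1/2$. Each of the first $N$ queries $a$ that lies in $\mathbb R^n_+$ satisfies*

$$\|F(a)\|\ge\frac{LR}{63N^{1/p}}.$$

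*Proof.* Put $r=R/(3N^{1/p})$, $D=3r\sqrt N$ and $m=1152N^5$. Take $N$ disjoint sets of $m$ coordinates of $x$. Choose $\pi_j$ uniformly from the $j$-th set, independently for $j=1,\dots,N$. Form (5.1) from the ordered list $v_0,v_1,\dots,v_N$, where

$$v_0(x)=2\sqrt{\|x\|^2+D^2}-2\sqrt2\,D,\qquad v_j(x)=\left(3-\frac jN\right)r-x_{\pi_j}\quad(j\ge1).$$

The Jacobian has norm at most $\sqrt5$, and $\nabla v_0$ is $(2/D)$-Lipschitz, so Lemma 5.1 applies. All the functions are nonpositive at $\bar x=3r\sum_je_{\pi_j}$. Hence $\bar a=(\bar x,0)$ is a zero, and $\|\bar a\|_p=R$.

Call the $t$-th query $(x,y)$ *uninformative* if either $\|x\|\ge4D$, or $|x_{\pi_j}|\le r/(2N)$ for all $j\ge t$. In the first case, $v_0(x)\ge\|x\|+3r\ge v_j(x)$ for all $j\ge1$. In the second case, $v_t(x)\ge r$ and $v_t(x)\ge v_j(x)$ for $j>t$. In both cases,

$$\max_{j\le t}v_j(x)=\max_{j\le N}v_j(x)\ge r. \tag{5.4}$$

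Consider an auxiliary run in which query $t$ is answered using only $v_0,\dots,v_t$. In this run, query $t$ is independent of $\pi_t,\dots,\pi_N$. A vector of norm less than $4D$ has at most $576N^3$ entries exceeding $r/(2N)$ in absolute value. So all $N$ queries are uninformative with probability at least

$$1-N^2\cdot\frac{576N^3}m=\frac12.$$

On this event, (5.4) and Lemma 5.1(c) show by induction that the auxiliary and true runs coincide. Lemma 5.1(b) then gives the stated bound. By averaging, some fixed choice of $\pi_1,\dots,\pi_N$ has the required property. □

**Remark 5.4.** The proofs above also apply to the half-space $\mathcal B=\{(x,y):y\ge0\}$. Consider a deterministic method that commutes with orthogonal changes of variables, as NHZIS does. Take its example from Theorem 5.3 with $p=2$, and rotate the $x$ variables so that $\bar a=Re_1$. The set $\mathcal B$, the point $a_0=0$ and the residuals of the method are unchanged. Its residuals at feasible points therefore stay at least $LR/(63\sqrt N)$ for $N$ evaluations, although $\|\bar a\|_1=R$. On the same problem, EHZS with $\beta=1/L$ and $\mu=L$ attains $O(LR/N)$.

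## 6. Applications to sparse recovery and convex minimization

### 6.1. Sparse and compressible solutions

Let $z^{(s)}$ be obtained from $z=\bar a-a_0$ by keeping its $s$ largest entries in absolute value and setting the others to zero.

**Corollary 6.1.** *Under Assumptions (i) and (ii), Algorithm 1 satisfies, for every $s\in\{1,\dots,n\}$,*

$$\min_{k<N}\|F(a_k)\|\le L_*\max\left\{\frac{672\sqrt s\,\|z\|}N,\ \frac{19\|z-z^{(s)}\|}{\sqrt N}\right\}.$$

*Proof.* Let $\varepsilon$ be the left side, which we may assume positive. In (4.9), use $h(t)\le2|t|$ on the $s$ largest entries and $h(t)\le t^2$ on the others. This gives

$$N\le\frac{336L_*\sqrt s\,\|z\|}\varepsilon+\frac{168L_*^2\|z-z^{(s)}\|^2}{\varepsilon^2}.$$

One of the two terms is at least $N/2$. □

No error bound or restricted isometry property is assumed, and the algorithm does not use $s$. By Theorem 5.2, the order $1/N$ cannot be improved by deterministic methods in high dimension, even for $s=1$.

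### 6.2. Nonsmooth convex minimization

Step 3 also gives a bound without logarithmic factors for the Euclidean Lipschitz minimization problem mentioned in Section 1.

**Corollary 6.2.** *Let $f:\mathbb R^n\to\mathbb R$ be convex and $M$-Lipschitz, and let $\bar a$ minimize $f$ over $\mathcal B$. Given $M$ and $\varepsilon>0$, a deterministic method using one subgradient per iteration generates $a_k\in\mathcal B$ with $f(a_k)-f(\bar a)\le\varepsilon$ for some*

$$k\le1+40\min_{1\le p\le2}\left(\frac{M\|\bar a-a_0\|_p}\varepsilon\right)^p.$$

*Proof.* Put $r=\varepsilon/M$. At $a_k$, stop if the subgradient is zero. Otherwise let $g_k$ be the normalized subgradient, set $\vartheta_k=a_k-rg_k$, and choose $a_{k+1}$ by (3.6) with $r_k=t_k=r$.

Suppose that $f(a_k)-f(\bar a)>\varepsilon$ for all $k<N$. Convexity gives $g_k^T(a_k-\bar a)\ge r$, which is (4.4). Hence (4.1) and (4.7) hold as before, and $N\le1+20H((\bar a-a_0)/r)$. Now apply (2.1). □

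## 7. Concluding remarks

We modified the scheme of [5] by adding a restart safeguard and replacing its projection step with the approximate minimization of a measure function over ellipsoids. For solvable Lipschitz monotone equations, the conclusion $\liminf\|F(a_k)\|=0$ is strengthened to convergence of the residuals to zero, together with the dimension-free bound (4.9). In high dimension this bound is optimal up to constants among deterministic methods for every list of entries of the solution. The resulting rates $N^{-1/p}$ are also optimal among randomized methods.

These results concern evaluations of $F$. Step 3 is far more expensive than a projection, and we make no claim about running time in practice. We do not know whether (1.3) can be attained with $O(n)$ storage, or whether Theorem 5.2 extends to randomized methods for every $z$.
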